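# A Short Proof of the Exponent Region for Sequential Adversarial Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modak, Bakshi, Dey and Prabhakaran [1] determined the achievable error exponents for sequentially testing two closed, convex sets of distributions against an adaptive adversary. We give a shorter, self-contained proof of their theorem. It rests on one inequality for the potential $e^{G_t}-F_t$, where $F_t$ and $G_t$ are running sums of functions of the observations. One choice of the sums bounds the error probability and the expected length of the test together. Another choice gives the converse. The same bounds also recover the result of [1] under a constraint on the probability of error.

## I. Introduction

A sequential test decides for itself when it has seen enough observations. For two distributions $p$ and $q$, Wald [2] introduced the sequential probability ratio test, and Wald and Wolfowitz [3] proved its optimality. It attains the two exponents $D(q\|p)$ and $D(p\|q)$ at once, which no fixed length test can do.

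Brandão, Harrow, Lee and Peres [4] replaced $p$ and $q$ by closed, convex sets $\mathcal P$ and $\mathcal Q$. In their model an adversary looks at the past and picks the distribution of the next observation from the true set. They proved that the Chernoff–Stein exponent is the smallest divergence between the sets. Modak, Bakshi, Dey and Prabhakaran [1] solved the sequential version: a pair of exponents is achievable exactly when its product is at most $\min D(p\|q)\cdot\min D(q\|p)$.

Related problems have been studied with test supermartingales. Grünwald, de Heide and Koolen [5] use the likelihood ratio of the closest pair as a worst-case optimal measure of evidence. Agrawal, Ram and Ramdas [6] and Degenne and Serré [7] bound the stopping times of one-sided tests for i.i.d. observations. Sethi et al. [8] combine two one-sided tests into a two-sided test for Markov data. For the theorem of [1], the only proof we know is the original one.

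### A. Our work

We give a new proof of [1, Theorem 1]. The original proof takes the Pythagorean inequality and a lemma of [4] as inputs, and then makes three separate arguments.

1. The expected length is bounded using a submartingale, the Azuma–Hoeffding inequality and dominated convergence.
2. The error probability is bounded using a supermartingale and bounded convergence.
3. The converse is proved using the data processing inequality and Wald's identity.

We obtain both inputs from one derivative (Lemma 1) and replace all three arguments by one telescoping sum (Lemma 2). Two observations make this possible. First, exponents do not see polynomial factors, so it suffices to bound a weighted *sum* of the expected length and the error probability. The potential $e^{G_t}-F_t$ does this in one line. Second, when $F_t=G_t=\log L_t$ for a likelihood ratio $L_t$, the same potential becomes $L_t-\log L_t$, and $\log y\le y-1$ turns the lemma into the converse. The lemma is applied only at bounded stopping times, where expectations are finite sums, and the bound on the stopping time is removed by a monotone limit.

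The theorem, the test and the adversaries used in the converse are from [1]. The two inequalities of Lemma 1 are known; see Csiszár [9], Li [10], and [4], [5]. Lemma 2 is a drift argument of the kind found in Meyn and Tweedie [11], and its potential adds the processes behind Ville's inequality [12] and Wald's identity [2]. Our use of $\log y\le y-1$ is the one behind the variational formula for divergence in [13], and the resulting bound is a weak form of Wald's lower bound on the expected length. Our contribution is to derive both directions of the theorem from a single potential.

### B. Notation

Logarithms are natural. A change of base rescales exponents and divergences alike. We write $X^t=(X_1,\dots,X_t)$, $a\wedge b=\min(a,b)$, and $\mathbf 1_B$ for the indicator of $B$. For a distribution $r$ and a function $f$, we write $r[f]=\sum_x r(x)f(x)$. Thus $D(p\|q)=p[\log(p/q)]$.

## II. Problem Setup

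We use the model of [1]. Fix nonempty sets $\mathcal P,\mathcal Q$ of distributions on a finite alphabet $\mathcal X$ such that

(A1) $\mathcal P$ and $\mathcal Q$ are closed, convex and disjoint;

(A2) every $p\in\mathcal P$ and every $q\in\mathcal Q$ are mutually absolutely continuous.

By (A2), all these distributions have the same support. Symbols outside it never occur, so we discard them and take all the distributions to be strictly positive.

Under $H_0$, an adversary strategy assigns to each past $x^{t-1}$ a distribution in $\mathcal P$, from which $X_t$ is drawn. We write $\mathbb P$ for the resulting law of the observations. Under $H_1$ the distributions come from $\mathcal Q$, and we write $\mathbb Q$.

A test $\phi=(\tau,Z)$ consists of a stopping time $\tau\ge1$ and a decision $Z\in\{0,1\}$, which is a function of $X^\tau$ defined on $\{\tau<\infty\}$. Its worst-case errors and expected lengths are

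$$
\pi_{1|0}=\sup\mathbb P(Z=1),\quad \pi_{0|1}=\sup\mathbb Q(Z=0),\quad T_0=\sup\mathbb E_{\mathbb P}[\tau],\quad T_1=\sup\mathbb E_{\mathbb Q}[\tau],
$$

where each supremum is over all strategies. A pair of exponents $(E_0,E_1)\in[0,\infty)^2$ is *achievable* if there are tests $\phi_n$ for which $T_0(\phi_n)$ and $T_1(\phi_n)$ are finite, both are unbounded in $n$, and

$$
E_0\le\liminf_{n\to\infty}\frac{-\log\pi_{1|0}(\phi_n)}{T_0(\phi_n)},\qquad
E_1\le\liminf_{n\to\infty}\frac{-\log\pi_{0|1}(\phi_n)}{T_1(\phi_n)}.
$$

The set of achievable pairs is denoted by $\mathcal E(\mathcal P,\mathcal Q)$. Below, "by symmetry" means by exchanging $\mathcal P$ with $\mathcal Q$ and the label $0$ with the label $1$.

## III. Results

Both divergences are continuous on the compact set $\mathcal P\times\mathcal Q$, so we may choose minimizing pairs:

$$
D_0:=\min_{p\in\mathcal P,\,q\in\mathcal Q}D(p\|q)=D(p_0^*\|q_0^*),\qquad
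D_1:=\min_{p\in\mathcal P,\,q\in\mathcal Q}D(q\|p)=D(q_1^*\|p_1^*).
$$

Both minima are positive because the sets are disjoint.

**Theorem 1** ([1, Theorem 1]). *Under (A1) and (A2),*

$$
\mathcal E(\mathcal P,\mathcal Q)=\{(E_0,E_1)\in[0,\infty)^2: E_0E_1\le D_0D_1\}.
$$

*In particular, every point of the curve $E_0E_1=D_0D_1$ is achievable.*

The proof occupies Sections IV and V. Section VI applies the same bounds to a constraint on the probability of error.

## IV. Key Lemmas

Put $\ell_0=\log(p_0^*/q_0^*)$ and $\ell_1=\log(q_1^*/p_1^*)$. For $j\in\{0,1\}$, let $S_{j,t}=\sum_{i=1}^t\ell_j(X_i)$, and let $c=\max_{j,x}|\ell_j(x)|$.

**Lemma 1.** *For all $p\in\mathcal P$ and $q\in\mathcal Q$,*

$$
p[\ell_0]\ge D_0,\qquad q[e^{\ell_0}]\le1,\qquad q[\ell_1]\ge D_1,\qquad p[e^{\ell_1}]\le 1.
$$

*Proof.* The segment from $(p_0^*,q_0^*)$ to $(p,q)$ lies in $\mathcal P\times\mathcal Q$, and the divergence is smallest at its starting point. The derivative there is therefore nonnegative:

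$$
0\le\sum_x(p-p_0^*)(\ell_0+1)-\sum_x(q-q_0^*)e^{\ell_0}
=\big(p[\ell_0]-D_0\big)+\big(1-q[e^{\ell_0}]\big).
$$

The second bracket vanishes for $q=q_0^*$, and the first vanishes for $p=p_0^*$. This gives the first two inequalities, and the other two follow by symmetry. ∎

**Lemma 2.** *Let $f,g:\mathcal X\to\mathbb R$ and $d\in\mathbb R$. Suppose that, for every $t$ and every past, the conditional distribution $r$ of $X_t$ satisfies $r[f]\ge d$ and $r[e^g]\le1$. Let $F_t=\sum_{i=1}^tf(X_i)$ and $G_t=\sum_{i=1}^tg(X_i)$. Then, for every bounded stopping time $\sigma$,*

$$
d\,\mathbb E[\sigma]+\mathbb E\big[e^{G_\sigma}-F_\sigma\big]\le1. \tag{1}
$$

*Proof.* Let $V_t=dt+e^{G_t}-F_t$. Then $V_0=1$ and

$$
\mathbb E[V_t-V_{t-1}\mid X^{t-1}]=\big(d-r[f]\big)+e^{G_{t-1}}\big(r[e^g]-1\big)\le0.
$$

If $\sigma\le N$, then $V_\sigma=1+\sum_{t=1}^N\mathbf 1_{\{\sigma\ge t\}}(V_t-V_{t-1})$. The event $\{\sigma\ge t\}$ is determined by $X^{t-1}$, so each summand has nonpositive mean. ∎

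## V. Proof of Theorem 1

### A. Proof of achievability

Fix thresholds $\theta_0,\theta_1>0$ and consider the test of [1]. It stops at

$$
\tau=\inf\{t\ge1: S_{0,t}\ge\theta_0\ \text{ or }\ S_{1,t}\ge\theta_1\}
$$

and outputs a label $Z=j$ for which $S_{j,\tau}\ge\theta_j$. Ties may be broken by any fixed rule.

Fix a strategy under $H_0$, and let $\sigma=\tau\wedge N$. By Lemma 1, we may apply (1) with $f=\ell_0$, $g=\ell_1$ and $d=D_0$. Since $S_{0,\sigma-1}<\theta_0$, we have $S_{0,\sigma}\le\theta_0+c$. On the event $\{\tau\le N,\,Z=1\}$ we have $S_{1,\sigma}\ge\theta_1$. Hence

$$
D_0\,\mathbb E_{\mathbb P}[\tau\wedge N]+e^{\theta_1}\,\mathbb P(\tau\le N,\,Z=1)\le\theta_0+c+1.
$$

Both terms on the left are nonnegative and nondecreasing in $N$. Letting $N\to\infty$ and taking the supremum over strategies in each term, we get

$$
T_0\le\frac{\theta_0+c+1}{D_0},\qquad \pi_{1|0}\le(\theta_0+c+1)e^{-\theta_1}. \tag{2}
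$$

By symmetry,

$$
T_1\le\frac{\theta_1+c+1}{D_1},\qquad \pi_{0|1}\le(\theta_1+c+1)e^{-\theta_0}. \tag{3}
$$

Now let $E_0E_1=D_0D_1$, and let $\phi_n$ be the test with $\theta_0=nD_0$ and $\theta_1=nE_0$. Its expected lengths are finite by (2) and (3). They are unbounded in $n$ because $\tau\ge(\theta_0\wedge\theta_1)/c$. For large $n$, (2) gives

$$
\frac{-\log\pi_{1|0}(\phi_n)}{T_0(\phi_n)}\ \ge\ D_0\,\frac{nE_0-\log(nD_0+c+1)}{nD_0+c+1}\ \longrightarrow\ E_0 .
$$

In the same way, (3) shows that the second lower limit is at least $D_1D_0/E_0=E_1$. So every point of the curve is achievable. Every other point of the region lies coordinatewise below a point of the curve, and is achieved by the same tests.

### B. Proof of converse

We first show that, for every test with $T_0<\infty$ and every $b\ge0$,

$$
\pi_{0|1}\le e^{-b}\quad\Longrightarrow\quad(1-\pi_{1|0})\,b\le D_0T_0+1. \tag{4}
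$$

Let the adversary draw i.i.d. from $p_0^*$ under $H_0$ and from $q_0^*$ under $H_1$. Put $\sigma=\tau\wedge N$, $L=e^{-S_{0,\sigma}}$ and $B=\{\tau\le N,\,Z=0\}$. Since $p_0^*[-\ell_0]=-D_0$ and $p_0^*[e^{-\ell_0}]=1$, we may apply (1) under $\mathbb P$ with $f=g=-\ell_0$ and $d=-D_0$. This gives

$$
\mathbb E_{\mathbb P}[L-\log L]\le1+D_0T_0 .
$$

Next, use $\log y\le y-1$ with $y=L$ outside $B$. On $B$, use it with $y=e^bL$, together with $L\ge0$. We obtain the pointwise bound

$$
L-\log L\ \ge\ 1+(b-e^bL)\mathbf 1_B .
$$

The event $B$ is a finite disjoint union of events $\{X^t=x^t\}$ on which $\sigma=t$ and $L=\mathbb Q(x^t)/\mathbb P(x^t)$. Thus $\mathbb E_{\mathbb P}[L\mathbf 1_B]=\mathbb Q(B)\le e^{-b}$, and the last two displays give $b\,\mathbb P(B)\le D_0T_0+1$. As $N\to\infty$, $\mathbb P(B)$ increases to $\mathbb P(Z=0)$. This is at least $1-\pi_{1|0}$, because $T_0<\infty$ makes $\tau$ finite $\mathbb P$-almost surely. This proves (4).

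Suppose now that the tests $\phi_n$ achieve $(E_0,E_1)$. We may assume $E_0,E_1>0$. Fix $0<a_0<E_0$ and $0<a_1<E_1$, and suppress $n$ from the notation. For all large $n$ we have $\pi_{1|0}\le e^{-a_0T_0}$ and $\pi_{0|1}\le e^{-a_1T_1}$. So (4) and its symmetric counterpart give

$$
(1-e^{-a_0T_0})\,a_1T_1\le D_0T_0+1,\qquad
(1-e^{-a_1T_1})\,a_0T_0\le D_1T_1+1. \tag{5}
$$

Pass to a subsequence on which $T_0\to\infty$. Since $T_1\ge1$, the second inequality gives $(1-e^{-a_1})a_0T_0\le D_1T_1+1$, so $T_1\to\infty$ as well. Multiply the two inequalities in (5), divide by $T_0T_1$, and take the limit to get $a_0a_1\le D_0D_1$. Letting $a_0\uparrow E_0$ and $a_1\uparrow E_1$ yields $E_0E_1\le D_0D_1$. ∎

## VI. Constraint on the Probability of Error

A second formulation in [1] considers families of tests $\phi_\beta$ whose two worst-case errors are at most $\beta$. A pair $(\tilde E_0,\tilde E_1)$ is achievable in this sense if some such family satisfies

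$$
\tilde E_j\le\liminf_{\beta\to0}\frac{\log(1/\beta)}{T_j(\phi_\beta)},\qquad j=0,1.
$$

**Theorem 2** ([1, Theorem 3]). *Under (A1) and (A2), the pair $(\tilde E_0,\tilde E_1)$ is achievable if and only if $\tilde E_0\le D_0$ and $\tilde E_1\le D_1$.*

*Proof.* Put $b=\log(1/\beta)$. For achievability, take $\theta_0=\theta_1=b+2\log b$. By (2) and (3), both errors are at most $\beta$ when $\beta$ is small, and $T_j\le(1+o(1))\,b/D_j$. For the converse, (4) and its symmetric counterpart give $T_j\ge((1-\beta)b-1)/D_j$ for every test meeting the constraint. ∎

## VII. Discussion

Bounding the length and the error together costs the linear factors in the error bounds (2) and (3). They do not affect the exponents. If the sharper bound $\pi_{1|0}\le e^{-\theta_1}$ of [1] is wanted, it follows from Lemma 2 with $f=0$, $g=\ell_1$ and $d=0$. We have not revisited the other results of [1], which concern a probability constraint on the stopping time and the fixed length tradeoff.
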